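# On the Near-Optimal Scheduling of Time-Sensitive Tasks in Partially Observed Monotone Queues of Arbitrary Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controller that shares $K$ servers among $M$ nodes in slotted time. Each node keeps its tasks in a finite queue, waiting tasks may expire, and the length of a queue is revealed only when it is served. Iannello, Simeone and Spagnolini solved this restless bandit problem for a class of identical queues of capacity one, and left larger capacities open. We treat non-identical, weighted birth–death queues of arbitrary capacity, under the average-throughput criterion and with servers allowed to idle. The queues are assumed *monotone*, which mainly means that arrivals do not become more likely, nor expirations less likely, as a queue grows.

For every fixed $\varepsilon>0$ and all $M$ and $K$, we compute in polynomial time a policy that attains a fraction $1-\varepsilon$ of the optimal throughput. The optimal throughput has no fully polynomial approximation scheme unless P = NP. We also prove two structural results, uniformly over all monotone queues. Whittle's upper bound becomes tight when the servers are many or, even with one server, when the queues are slow. Moreover, buffers whose size depends only on $\varepsilon$ retain a fraction $1-\varepsilon$ of the optimal throughput. The dependence on $\varepsilon$ comes from a compactness argument and is not explicit.

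## I. Introduction and System Model

In communication and computing systems, a scheduler often learns the backlog of a node only by serving it. A service then removes a task and also produces information, and both effects matter for later decisions. We study a *centralized controller* (CC) that, in every slot, assigns servers to at most $K$ of the nodes $U_1,\dots,U_M$, one server per node. The CC seeks to maximize the long-run weighted number of tasks completed per slot.

The model comes from Iannello, Simeone and Spagnolini [1]. They proved that the myopic policy is optimal for identical queues of capacity one, when $K$ divides $M$ and the transition probabilities are suitably ordered. For larger capacities they left the optimal policy open, and observed numerically a gap between the myopic policy and the upper bound of Whittle [2]. This paper determines how well the average-throughput problem can be solved in polynomial time, and gives conditions under which Whittle's bound can be approached.

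### A. Markov Formulation

Node $U_i$ has weight $w_i>0$ and queue length $Q_i(t)\in\{0,\dots,C_i\}$. Let $u=1$ if the node is scheduled (or *activated*) in slot $t$, and $u=0$ if it is *passive*. An activation reveals $Q_i(t)$ to the CC. If $Q_i(t)>0$, the activation *succeeds*: one task is completed and the reward $w_i$ is earned. With $x=(Q_i(t)-u)^+$, the next length is

$$
Q_i(t+1)=\begin{cases}x+1&\text{with probability } a_i^{(u)}(x),\\ x-1&\text{with probability } b_i^{(u)}(x),\\ x&\text{otherwise,}\end{cases}
$$

independently across nodes. Dropping the node index, we have $b^{(u)}(0)=0$, and for $x\ge C$ we set $a^{(u)}(x)=0$ and $b^{(u)}(x)=b^{(u)}(C)$.

Throughout the paper all nodes are *monotone*, meaning that for $u\in\{0,1\}$

$$a^{(u)}\text{ is non-increasing and } b^{(u)}\text{ is non-decreasing},\tag{1a}$$
$$a^{(u)}(x)+b^{(u)}(x+1)\le 1\ \text{ for all }x,\tag{1b}$$
$$a^{(1)}(0)\le a^{(0)}(0).\tag{1c}$$

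Condition (1a) says that a longer queue admits tasks no faster and loses them no slower. Condition (1b) is the usual stochastic monotonicity of a birth–death chain. Condition (1c) says that service does not attract tasks to an empty queue. For $C=1$, these are the ordering conditions of [1] in the case $p_{11}^{(1)}=p_{01}^{(1)}$. The numerical example of [1, Sec. V] satisfies (1) for every $C$.

We write $a=a^{(0)}$, $b=b^{(0)}$, $\lambda=a(0)$ and $\mu=b(1)$. Nodes with $\lambda=0$ earn nothing in the long run and are deleted.

### B. Related Work and Contributions

**Main Contributions:** For monotone nodes and the average-throughput criterion, we prove the following.

1. The problem has a polynomial-time approximation scheme (Theorem 11). The numbers of nodes and servers, the capacities, the weights and all transition probabilities are part of the input. No bound on mixing times is assumed.
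2. The ratio of the optimal throughput to Whittle's bound tends to one as $\max_i(\lambda_i+\mu_i)/K\to0$, uniformly in all other parameters (Theorem 12).
3. Buffers of a size $B(\varepsilon)$, independent of the instance, lose at most a fraction $\varepsilon$ of the optimal throughput (Theorem 13).
4. Computing the optimal throughput is NP-hard, and it has no fully polynomial approximation scheme unless P = NP (Proposition 14).

The main obstacle is that a large buffer stores both tasks and information for an arbitrarily long time. Theorem 2 shows that, for a bounded number of nodes, a planning horizon independent of the capacities and rates is nevertheless sufficient. Its proof gives no explicit bound, so our scheme settles the complexity of approximation but is not proposed as a practical algorithm.

**Related Work:** General restless bandits are PSPACE-hard [3]; see [4] for a recent review. Myopic policies are optimal for certain channel and energy-harvesting models with identical arms [5]–[7]. Chadaga and Modiano [8] prove indexability results for dispatching to partially observed queues without exogenous arrivals. Whittle's bound is known to be asymptotically tight, under stability or mixing assumptions, when $K$ grows in proportion to $M$ [9]–[11]. Theorem 12 needs no such proportionality and covers $K=1$.

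The closest approximation results are [12] and [13]. Guha, Munagala and Shi [12] give a $(2+\varepsilon)$-approximation for two-state channels observed when played. They extend it to arms whose multi-step transition probabilities have a separable form. Our queues do not have this form in general, and our model does not contain theirs. Kleinberg and Immorlica [13] give an approximation scheme for recharging bandits, in which the state of an arm is the time since it was last played. In our problem the state also depends on random observations. We know of no earlier approximation scheme for it when $C>1$.

We borrow from [13] the device of discarding a middle band of arms to separate fast arms from slow ones; see also [14]. Steering real arms by simulated ones is used in [10]. Bounded-queue policies underlie the approximation schemes of [15] for fully observed matching queues. Our hardness proof starts from [16], and follows the use of dense pinwheel instances for recharging bandits in [14].

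*Notation:* Distributions are row vectors, $\delta_x$ is the point mass at $x$, and $\rho\varphi$ is the mean of a function $\varphi$ under $\rho$. The indicator of an event is $1\{\cdot\}$.

## II. Problem Formulation

### A. Problem Definition

An instance lists $K$, the weights, the tables of transition probabilities, and the distributions of the independent initial queue lengths. All numbers are rational. A policy $\pi$ may randomize and may use all past observations. If $\mathcal U(t)$ is the set scheduled in slot $t$, with $|\mathcal U(t)|\le K$, the *throughput* and its optimal value are

$$
V^\pi=\liminf_{H\to\infty}\frac1H\,\mathrm E^\pi\sum_{t=1}^H\sum_{U_i\in\mathcal U(t)}w_i1\{Q_i(t)>0\},\qquad V^*=\sup_\pi V^\pi .
$$

### B. Transition Probabilities and Emulation

Let $P$ and $A$ be the passive and active transition matrices of a node, where $A$ includes the removal of the served task. Given the history, the queues are independent. A node that was observed in state $x$ and then left passive for $k$ slots has conditional distribution, or *belief*, $\delta_xAP^k$.

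Let $\mathcal L$ be the set of functions on $\{0,1,\dots\}$ whose increments $\Delta_x=\varphi(x)-\varphi(x-1)$ lie in $[0,1]$. For finitely supported distributions define

$$
d(\rho,\omega)=\sup_{\varphi\in\mathcal L}(\rho\varphi-\omega\varphi)=\sum_{z\ge1}\big(\rho[z,\infty)-\omega[z,\infty)\big)^+ .
$$

This one-sided Wasserstein distance satisfies the triangle inequality, and it vanishes exactly when $\omega$ stochastically dominates $\rho$. It equals $\mathrm E(X-Y)^+$ when $X\sim\rho$ and $Y\sim\omega$ are quantiles of the same uniform variable.

The increment of $P\varphi$ from $x$ to $x+1$ is

$$
a(x+1)\Delta_{x+2}+\big(1-a(x)-b(x+1)\big)\Delta_{x+1}+b(x)\Delta_x .
$$

By (1), the coefficients are non-negative and sum to at most one, so $P$ maps $\mathcal L$ into itself. The same holds for the step that follows a service. Hence

$$
d(\rho P,\omega P)\le d(\rho,\omega),\qquad d(\delta_xA,\delta_yA)\le (x-y)^+-1\{x>0=y\}.\tag{2}
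$$

The CC can run a policy designed for a *virtual* node in two ways. In *private simulation*, it samples the virtual observations independently of the real system. In *emulation*, it pairs each virtual activation with an activation of a real node, as follows.

Let $\rho_j$ and $\omega_j$ be the virtual and real beliefs just before the $j$th pair. After observing the real length $Y_j$, the CC draws $\xi_j$ uniformly between $\omega_j[0,Y_j)$ and $\omega_j[0,Y_j]$. It takes the $\xi_j$-quantile of $\rho_j$ as the virtual observation $X_j$. The variable $\xi_j$ is uniform on $[0,1]$, and is independent of the past and of the other such variables drawn in the same slot. Thus the virtual system has exactly its intended distribution.

**Lemma 1.** *Consider an emulation with a bounded random number $n$ of pairs. For each $j$, let $e_j=d(\rho_j,\omega_j)$. If pairs $j-1$ and $j$ use consecutive activations of one real node, with matrices $A',P'$, we may instead take*

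$$
e_j=d\big(\delta_zAP^{k},\ \delta_zA'P'^{\,k'}\big),\qquad z=X_{j-1}\ \text{ or }\ z=Y_{j-1},
$$

*where $k$ and $k'$ are the numbers of intervening virtual and real passive slots. Then the expected number of lost successes satisfies*

$$
\mathrm E\sum_{j\le n}1\{X_j>0=Y_j\}\le \mathrm E\sum_{j\le n}e_j .
$$

*Proof:* Let $E_j=(X_j-Y_j)^+$ and $I_j=1\{X_j>0=Y_j\}$, with $E_0=I_0=0$. Note that $I_j\le E_j$. By the triangle inequality and (2), every permitted choice of $e_j$ gives

$$
\mathrm E[E_j\mid\text{past}]=d(\rho_j,\omega_j)\le e_j+E_{j-1}-I_{j-1}.
$$

The event $\{j\le n\}$ is decided before $Y_j$ is seen. Summing over $j\le n$ therefore gives $\mathrm E\sum E_j\le\mathrm E\sum e_j+\mathrm E\sum(E_j-I_j)$, which is the claim. ∎

### C. Throughput Curves and Upper Bound

A *$T$-slot plan* for a set $J$ of nodes is a policy of horizon $T$ for initially empty queues. Let $R^J_T(f)$ be the largest expected reward per slot of a plan that makes at most $fT$ activations in expectation, and at most $K$ in each slot. Let $R^J(f)=\sup_TR^J_T(f)$. We use four properties.

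*(P1) Restarting.* By Lemma 1, a plan can be emulated from arbitrary beliefs without loss. Hence $R^J_{mT}\ge R^J_T$, and $R^J$ is the non-decreasing limit of $R^J_{m!}$. By randomization, $R^J$ is concave. It is also non-decreasing, vanishes at zero, and has slope at most the largest weight. Conversely, empty queues can emulate arbitrary initial beliefs at a total loss of at most $\sum_iw_iC_i$. Thus $V^*=R^J(K)$ when $J$ contains all nodes.

*(P2) Renewal.* Suppose that a policy for empty queues has a bounded random duration of mean $H>0$, expected reward $S$, and $N$ expected activations. Then $R^J(N/H)\ge S/H$. This follows by emulating independent repetitions and using the renewal-reward theorem and the continuity of $R^J$.

*(P3) Restriction.* A plan induces a plan for any subset of its nodes, by private simulation of the others. This gives Whittle's bound

$$
V^*\le V^{UB}=\max\Big\{\sum_iR^{\{i\}}(f_i):\ f_i\ge0,\ \sum_if_i\le K\Big\}.
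$$

*(P4) Waiting.* The probability $q_t$ that a passive queue is non-empty satisfies $q_{t+1}\ge\lambda+(1-\lambda-\mu)q_t$, with equality if $C=1$. So an activation that follows $k$ passive slots succeeds with probability at least

$$
\frac{\lambda}{\lambda+\mu}\big(1-(1-\lambda-\mu)^k\big).\tag{3}
$$

## III. Sufficiency of a Bounded Horizon

The direct bound on the cost of restarting grows with the capacities. We now show that a horizon independent of the capacities is enough.

**Theorem 2.** *For every $n$ and $\eta>0$ there is $T=T(n,\eta)$ such that*

$$
R^J_T(f)\ge R^J(f)-\eta\tag{4}
$$

*for all $K$, all $f$, and every set $J$ of at most $n$ monotone nodes with weights at most one.*

*Proof:* We may assume $|J|=n$, allowing zero weights, and $K,f\le n$. By (P1), it suffices to treat each of the finitely many values of $K$ and multiply the resulting horizons.

Let $\Theta$ be the set of all choices of $f$, of the weights, and of infinite sequences $a_i^{(u)},b_i^{(u)}$ in $[0,1]$ that satisfy (1) and $b_i^{(u)}(0)=0$. Infinite capacities are thus included. The set $\Theta$ is compact in the product topology. We regard $R_T$ and $R$ as functions on $\Theta$.

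Let $\sigma$ range over the finitely many deterministic $T$-slot plans, with expected reward $S_\sigma$ and expected number of activations $N_\sigma$. Linear programming duality gives

$$
R_T=\min_{0\le\nu\le1}\{\nu f+\Phi_T(\nu)\},\qquad \Phi_T(\nu)=\max_\sigma\frac{S_\sigma-\nu N_\sigma}{T}.\tag{5}
$$

Prices $\nu>1$ are unnecessary because $S_\sigma\le N_\sigma$. Since $S_\sigma$ and $N_\sigma$ are polynomials in finitely many coordinates, $R_T$ is continuous.

We claim that $R$ is upper semicontinuous. Fix $\theta\in\Theta$ and $\gamma>0$. The sequences of $\theta$ are monotone and bounded, so there is a level $L$ such that each varies by less than $\gamma$ on $[L,\infty)$. Let $\theta'$ differ from $\theta$ by less than $\gamma$ in $f$, in the weights, and at all levels up to $L$. Applying (1a) to $\theta'$ gives, at *every* level $x$,

$$
a'^{(u)}(x)\le a^{(u)}(x)+2\gamma,\qquad b'^{(u)}(x)\ge b^{(u)}(x)-2\gamma .
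$$

Hence $d(\rho P',\rho P)\le4\gamma$ and $d(\rho A',\rho A)\le4\gamma$ for every $\rho$. By (2) and Lemma 1, the nodes of $\theta$ can emulate any plan for $\theta'$, losing at most $4\gamma$ successes per node and slot. Accounting for the weights and for $f$, we obtain $R(\theta')\le R(\theta)+6n\gamma$. This proves the claim.

We conclude as in Dini's theorem. The sets $\{R-R_{m!}<\eta\}$ are open, increase with $m$, and cover $\Theta$. By compactness, one of them equals $\Theta$. ∎

An algorithm does not need to know $T(n,\eta)$, because it can certify a horizon for the instance at hand.

**Lemma 3.** *For fixed $n$ and $\eta$, and given $K$ and a set $J$ as in Theorem 2, a horizon $T\le T(n,\eta/3)$ that satisfies (4) for all $f$ can be found in polynomial time.*

*Proof:* Let $C$ be the largest capacity and $H=\lceil3nC/\eta\rceil$. Cut a plan of horizon $mH$ into $m$ blocks. Given the history at its start, each block can be emulated from empty queues at a loss of at most $nC$. Mixing over blocks and histories gives $R\le R_H+\eta/3$.

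The value $\Phi_H(\nu)$ is computed by dynamic programming over the last observation of each node and its age. There are at most $H((C+2)H)^n$ states. Return the first $T$ for which $\Phi_T\ge\Phi_H-\eta/3$ on a grid of $[0,1]$ with mesh at most $\eta/(3n)$.

The horizon $T(n,\eta/3)$ passes this test, since $\Phi_T(\nu)=\max_f\{R_T(f)-\nu f\}$. As $\Phi_T-\Phi_H$ is $n$-Lipschitz, (5) shows that any horizon passing the test satisfies $R_T\ge R_H-2\eta/3\ge R-\eta$. ∎

## IV. Reduction to Problems of Bounded Size

Theorem 2 has an additive error and requires a bounded number of nodes. This section obtains a relative error for a single node of any speed, and reduces any collection of fast nodes to a bounded one. From now on $\varepsilon=1/\ell$, where $\ell\ge20$ is an integer.

### A. Classification of the Nodes

Call a node *sparse* if $\lambda<\varepsilon^2\mu$. Such a node is rarely non-empty, but it may have a large weight.

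**Lemma 4.** *Every sparse node has a substitute, which is a monotone non-sparse node of capacity one with the same value of $\lambda+\mu$. Suppose that one of the two is privately simulated from the empty state, and the other is activated in the same slots.*

*a) If the original is simulated, the substitute earns at least $1-4\varepsilon$ times its expected reward.*

*b) If the substitute is simulated, the original earns at least its expected reward. This uses only the parameters $w,\lambda,\mu,a^{(1)}(0)$ of the original.*

*Proof:* See Appendix A. ∎

We replace all sparse nodes by their substitutes. This reduces $V^*$ and $V^{UB}$ by at most a fraction $4\varepsilon$, and policies transfer back without loss. We may therefore assume

$$
\mu\le\lambda/\varepsilon^2\quad\text{for every node}.\tag{6}
$$

Call a node *rich* if $\mu\le\varepsilon\lambda$ or $a(\ell-1)\ge(1-\varepsilon)b(\ell)$, and *lean* otherwise. When left passive, a rich node becomes non-empty with high probability, while a lean node forgets its state.

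**Lemma 5.** *a) After $k\ge1/(\varepsilon^2\lambda)$ passive slots, a rich node is empty with probability at most $4\varepsilon$.*

*b) There are a function $G$, with $G(0)=0$ and $G(x)\ge x$, and a constant $c\ge1$, both computable from $\varepsilon$, such that every lean node satisfies, for all $k\ge0$,*

$$
P^kG\le G+c,\qquad AP^kG\le G+c,\qquad d(\rho P^k,\delta_0P^k)\le e^{-\lambda k/c}\rho G.\tag{7}
$$

*Moreover, if $X_1,\dots,X_n$ are its observed lengths under any plan, and $X_0=0$, then*

$$
\mathrm E\sum_{j\le n}\big(G(X_{j-1})+c\big)\le2c^2\,\mathrm En.\tag{8}
$$

*Proof:* See Appendix B. ∎

### B. A Single Node

Consider one node of unit weight, with curve $R$. Only activation rates comparable to $\lambda$ need to be considered.

**Lemma 6.** *There is a rational $\kappa\in(0,1)$, computable from $\varepsilon$, such that $f_-=\kappa\lambda$ and $f_+=\lambda/\varepsilon^4$ satisfy, for all $f>0$,*

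$$
R(f_-)\ge\frac{\varepsilon^2f_-}4,\qquad R(f_+)\ge(1-2\varepsilon)R(f),\qquad \frac{R(f_-)}{f_-}\ge(1-4\varepsilon)\frac{R(f)}f .
$$

*Proof:* See Appendix C. ∎

We next change the time scale of the node. Set

$$
\zeta=\kappa\varepsilon^7/80,\qquad D=\max\{1,\lfloor\zeta^3/\lambda\rfloor\},
$$

so that $\lambda D\ge\zeta^3/2$. A *frame* consists of $D$ slots, and the *frame node* makes one step per frame. If $D=1$, the frame node is the node itself.

If $D\ge2$, let $L$ be the largest level $x\le C$ with $b(x)\le\lambda/\zeta$. By (6), $L\ge1$. Let $\tilde P$ be the matrix on $\{0,\dots,L\}$ obtained from $P$ by blocking arrivals at $L$. The frame node has capacity $L$, active matrix $A$, and passive matrix

$$
\hat P=I+D(\tilde P-I).
$$

Let $\hat R$ denote the curve of the frame node.

**Lemma 7.** *The frame node is monotone and has the following properties.*

*a) $\hat R(Df)\ge D\big(R(f)-13\zeta\lambda/\varepsilon^4\big)$ for all $f\le f_+$.*

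*b) $d(\rho\hat P^m,\rho P^k)\le2\zeta(1+\lambda Dm)$ whenever $|k-mD|\le2D-2$ and $\rho$ is supported on the states of the frame node.*

*Proof:* See Appendix D. ∎

Use Lemma 3 to find $T$ with $\hat R_T\ge\hat R-\zeta^4/2$. This $T$ is bounded by a function of $\varepsilon$. An *option* of the node is either a deterministic $T$-step plan $\sigma$ for its frame node or the symbol "off". The *net yield* of a plan is

$$
\tilde S_\sigma=S_\sigma-3\zeta(N_\sigma+\lambda DT),\tag{9}
$$

while "off" has $\tilde S=N=0$. The deduction in (9) will pay for delayed and refused activations.

**Proposition 8.** *For every $f\ge0$ there is a distribution $y$ over options such that*

$$
\frac1{DT}\sum_\sigma y_\sigma N_\sigma\le f,\qquad \frac1{DT}\sum_\sigma y_\sigma\tilde S_\sigma\ge(1-5\varepsilon)R(f).
$$

*Proof:* For $f\in[f_-,f_+]$, take a mixture of plans attaining $\hat R_T(Df)$. By Lemma 7-a) and $\zeta^4/2\le\zeta\lambda D$, its net yield per slot is at least

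$$
R(f)-\frac{13\zeta\lambda}{\varepsilon^4}-\zeta\lambda-3\zeta(f+\lambda)\ \ge\ R(f)-\frac{20\zeta\lambda}{\varepsilon^4}\ =\ R(f)-\frac{\varepsilon^3f_-}4 .
$$

By Lemma 6, this is at least $(1-\varepsilon)R(f)$. For $f>f_+$, use the mixture for $f_+$. For $f<f_-$, use the mixture for $f_-$ with probability $f/f_-$, and "off" otherwise. Lemma 6 gives the claim in both cases. ∎

### C. A Collection of Fast Nodes

Fast nodes compete for individual slots, so we plan for them jointly. Only a bounded number of them are needed.

**Proposition 9.** *Let $\mathcal F$ be a set of nodes with $\lambda_i\ge\tau$. There are a subset $\mathcal F'\subseteq\mathcal F$ and a horizon $T_0$, with $|\mathcal F'|$ and $T_0$ bounded in terms of $\varepsilon,\tau,K$, such that*

$$
R^{\mathcal F'}_{T_0}(f)\ge(1-5\varepsilon)R^{\mathcal F}(f)-2\varepsilon V^*\quad\text{for all }f .
$$

*For fixed $\varepsilon$, both bounds are uniform when $1/\tau$ and $K$ are bounded, and $\mathcal F'$ and $T_0$ can then be found in polynomial time.*

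*Proof:* See Appendix E. ∎

## V. Near-Optimality of the Two-Scale Policy

### A. The Two-Scale Policy

Let $D_i$ and $T_i$ be the frame length and horizon of node $U_i$ from Sec. IV-B. Put

$$
T_*=\max_iT_i,\qquad K_0=\lceil T_*/(\varepsilon^2\zeta)\rceil .
$$

Both are bounded by functions of $\varepsilon$.

Fix a set $\mathcal F'$ of *fast* nodes with a horizon $T_0$, and a disjoint set $\mathcal S$ of *slow* nodes. Let $v=KT_0$ if $\mathcal F'\ne\emptyset$, and let $v=T_0=1$ otherwise. Divide time into *windows* of $W$ slots, where

$$
T_0\text{ divides }W,\qquad KW\ge vK_0,\qquad D_i\ge2W-1\ \text{ for all } i\in\mathcal S.\tag{10}
$$

Let $y_0$ be a distribution over the deterministic $T_0$-slot plans for $\mathcal F'$. For $i\in\mathcal S$, let $y_i$ be a distribution over the options of $U_i$. Choose these distributions to solve the linear program (LP)

$$
\begin{aligned}
\text{maximize}\quad&\sum_\sigma y_{0\sigma}\frac{S_\sigma}{T_0}+\sum_{i\in\mathcal S}w_i\sum_\sigma y_{i\sigma}\frac{\tilde S_{i\sigma}}{D_iT_i}\\
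\text{subject to}\quad&\sum_\sigma y_{0\sigma}\frac{N_\sigma}{T_0}+\sum_{i\in\mathcal S}\sum_\sigma y_{i\sigma}\frac{N_{i\sigma}}{D_iT_i}\le(1-\varepsilon)K .
\end{aligned}\tag{11}
$$

The *two-scale policy* operates as follows, with all random draws independent.

1. In each block of $T_0$ slots, draw a plan from $y_0$ and emulate it on the fast nodes.
2. For each slow node, choose a starting slot uniformly in $\{1,\dots,D_iT_i\}$. From there, divide time into *cycles* of $T_i$ frames. In each cycle, draw an option from $y_i$ and run it on a virtual frame node that starts empty. A virtual activation creates a *request* in the first complete window of its frame. Such a window exists by (10).
3. Give the servers left idle by step 1 to the pending requests, in any order. Pair each resulting real activation with the virtual one that requested it. If a request is still pending when its window ends, *abort* that node's cycle: finish the cycle by private simulation and ignore its remaining requests.

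**Proposition 10.** *Under (10), the throughput of the two-scale policy is at least the value of (11).*

*Proof:* By (P1), the fast nodes earn at least the first term of the objective.

Every virtual observation is generated from a fresh uniform variable, whether by emulation or by private simulation. Hence the virtual processes of the different slow nodes and fast blocks are mutually independent.

Fix a window. Let $Z$ be the number of fast activations in it plus the number of requests, including ignored ones. Then $Z$ is a sum of independent variables in $[0,v]$, one for each fast block and each slow node. The window is the first complete window of a frame exactly when that frame starts in one of $W$ given slots. Because its starting slot is uniform, node $U_i$ contributes at most $W\sum_\sigma y_{i\sigma}N_{i\sigma}/(D_iT_i)$ to $\mathrm EZ$. Therefore $\mathrm EZ\le(1-\varepsilon)KW$ and $\operatorname{Var}Z\le vKW$.

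Let $Z_{-i}$ omit the contribution of $U_i$. Chebyshev's inequality and (10) give

$$
\Pr[Z_{-i}\ge KW]\le\frac{v}{\varepsilon^2KW}\le\frac{\zeta}{T_*}.
$$

The requests of a window come from distinct nodes and are known at its start. So a pending request of $U_i$ is served whenever $Z_{-i}<KW$. Since $Z_{-i}$ is independent of the virtual process of $U_i$, a cycle with plan $\sigma$ is aborted with probability at most $\zeta N_{i\sigma}/T_*$. An abort forfeits at most $T_*$ virtual successes, so the expected loss from aborts is at most $\zeta N_{i\sigma}$.

It remains to bound the loss on served requests. Suppose that a virtual activation follows $m$ passive frames, counted from the previous activation or from the start of the cycle. Its real partner then follows $k$ passive slots, counted in the same way, with $0\le k-mD_i\le2D_i-2$. At the start of a cycle, the real belief dominates $\delta_0$. Lemmas 1 and 7-b), with $z=X_{j-1}$, thus bound the expected loss by $2\zeta(N_{i\sigma}+\lambda_iD_iT_i)$. By (9), the cycle yields at least $\tilde S_{i\sigma}$ real successes in expectation. ∎

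### B. The Approximation Scheme

**Theorem 11.** *There is an algorithm that, given $\varepsilon>0$ and any instance with monotone nodes, computes a number $V$ and a policy $\pi$ such that*

$$
(1-\varepsilon)V^*\le V\le V^\pi .
$$

*For fixed $\varepsilon$, its running time is polynomial in the size of the instance, and the policy uses polynomially many arithmetic operations and uniform random draws per slot.*

*Proof:* We obtain the factor $1-10\varepsilon$ under (6). Lemma 4 then gives $1-14\varepsilon$ in general, and the theorem follows by rescaling $\varepsilon$.

Suppose first that $K\ge K_0$. Declare all nodes slow and take $W=1$, which satisfies (10). Apply Proposition 8 to the rates attaining $V^{UB}$, and switch each option off with probability $\varepsilon$. The resulting point of (11) is feasible and has value at least

$$
(1-\varepsilon)(1-5\varepsilon)V^{UB}.\tag{12}
$$

Now suppose that $K<K_0$. Set $\tau_0=1$. For $j=0,\dots,\ell-1$, apply Proposition 9 to $\mathcal F_j=\{i:\lambda_i\ge\tau_j\}$ to obtain $\mathcal F'_j$ and $T_{0,j}$, and set

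$$
W_j=K_0T_{0,j},\qquad \tau_{j+1}=\min\{\tau_j,\ \zeta^3/(2W_j)\},\qquad \mathcal S_j=\{i:\lambda_i<\tau_{j+1}\}.
$$

Each choice $(\mathcal F'_j,\mathcal S_j,W_j)$ satisfies (10). Solve (11) for every $j$, and return the largest value $V$ together with its policy. Proposition 10 gives $V\le V^\pi$.

Take a plan for all nodes whose reward per slot is at least $(1-\varepsilon)V^*$. The $\ell$ bands $\{i:\tau_{j+1}\le\lambda_i<\tau_j\}$ are disjoint, so some band $j$ earns at most a fraction $\varepsilon$ of this reward. Using (P3), restrict the plan to $\mathcal F_j$ and to each node of $\mathcal S_j$. Apply Propositions 9 and 8 at the resulting activation rates, and again idle with probability $\varepsilon$. This gives

$$
V\ge(1-\varepsilon)\big[(1-5\varepsilon)(1-\varepsilon)^2-2\varepsilon\big]V^*\ge(1-10\varepsilon)V^* .
$$

Finally, induction on $j$ shows that $1/\tau_j$, $|\mathcal F'_j|$ and $T_{0,j}$ are bounded by functions of $\varepsilon$. For fixed $\varepsilon$, all calls to Lemma 3 therefore take polynomial time. Each LP has $O(M)$ variables, with rational coefficients of polynomial length. To execute the policy, the CC only keeps counters, updates each belief by a vector–matrix product, and samples quantiles. ∎

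### C. Tightness of the Upper Bound and Sufficiency of Bounded Buffers

**Theorem 12.** *For every $\varepsilon>0$ there is $\vartheta(\varepsilon)>0$ such that every instance with monotone nodes and*

$$
\max_i(\lambda_i+\mu_i)\le\vartheta(\varepsilon)K
$$

*satisfies $V^*\ge(1-\varepsilon)V^{UB}$. In particular, this holds whenever $K\ge1/\vartheta(\varepsilon)$.*

*Proof:* Substitution preserves $\lambda_i+\mu_i$, so we may assume (6) at the cost of a factor $1-4\varepsilon$. Let $\bar K(\varepsilon)$ bound $K_0$ over all instances, and put $\vartheta=\zeta^3/(4\bar K)$. Declare all nodes slow and take $W=\lceil K_0/K\rceil$.

If $W=1$, then (10) holds. Otherwise $2W\le4K_0/K\le\zeta^3/\lambda_i$ for every $i$, so (10) holds again. Proposition 10 and the bound (12) give the claim after rescaling $\varepsilon$. The last assertion follows from $\lambda_i+\mu_i\le1$. ∎

**Theorem 13.** *For every $\varepsilon>0$ there is $B(\varepsilon)$ with the following property. In any instance with monotone nodes, blocking arrivals at level $B(\varepsilon)$ in every queue leaves an optimal throughput of at least $(1-\varepsilon)V^*$.*

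*Proof:* Let $B(\varepsilon)$ exceed every horizon $T_i$ and $T_{0,j}$ that the algorithm of Theorem 11 can produce. Blocking preserves monotonicity and the parameters used in Lemma 4-b). It also commutes with the construction of the frame node.

The plans in (11) start from empty queues and cannot reach level $B(\varepsilon)$, so their coefficients are unchanged. The LP solution found for the original instance thus has the same value for the blocked instance. Proposition 10, applied to the blocked instance, shows that this value is achieved. ∎

### D. Hardness

The running time in Theorem 11 cannot also be made polynomial in $1/\varepsilon$, unless P = NP.

**Proposition 14.** *Computing $V^*$ for weighted monotone nodes is NP-hard, even with $K=1$, unit capacities and no expirations. Unless P = NP, no algorithm approximates $V^*$ to relative error $\varepsilon$ in time polynomial in the instance size and in $1/\varepsilon$.*

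*Proof:* See Appendix F. ∎

## VI. Conclusions

For monotone birth–death queues observed only at service, the optimal average throughput can be approached to any fixed relative accuracy in polynomial time. This holds for non-identical nodes, arbitrary capacities and any number of servers. A near-optimal policy plans jointly for a bounded number of fast nodes, and lets the slow nodes independently request the remaining servers. The same construction shows that bounded buffers suffice, and that Whittle's bound is asymptotically tight with many servers or slow queues.

We have not obtained an explicit bound on the horizon of Theorem 2. We also do not treat the discounted criterion, which is the one used in the numerical study of [1].

## Appendix A: Proof of Lemma 4

Let $\alpha=a^{(1)}(0)$ and $s=\varepsilon^2(\lambda+\mu)/\lambda$. The substitute has capacity one, weight $w/s$, and

$$
a^{(0)}(0)=s\lambda,\qquad a^{(1)}(0)=s\alpha,\qquad b^{(0)}(1)=(1-\varepsilon^2)(\lambda+\mu),\qquad b^{(1)}=0 .
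$$

It is monotone and non-sparse. For an activation preceded by exactly $k$ passive slots, define

$$
p_k(r)=\lambda\sum_{j<k}(1-r)^j+\alpha(1-r)^k ,
$$

with $\alpha$ replaced by $0$ for the first activation. By the recursion in (P4), the conditional expected reward of the substitute is exactly $wp_k(\lambda+\mu)$, whatever has been observed. That of the original is at least this much. This proves b).

For a), let $G(x)=1+\ell+\dots+\ell^{x-1}$, with $G(0)=0$. Then $G(x+1)-G(x)\le1+\ell G(x)$, and $G(x-1)\le\varepsilon G(x)$ for $x\ge1$. Since $\ell\alpha\le\ell\lambda\le\varepsilon\mu$, the original satisfies

$$
PG\le\lambda+(1-r)G,\qquad AG\le\alpha+2\varepsilon G,\qquad\text{where } r=(1-2\varepsilon)\mu .
$$

Its observed lengths thus obey $\mathrm E[G(X_j)\mid\text{past}]\le p_{k_j}(r)+2\varepsilon G(X_{j-1})$, with $X_0=0$. Its expected number of successes is therefore at most

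$$
\mathrm E\sum_jG(X_j)\le\frac1{1-2\varepsilon}\,\mathrm E\sum_jp_{k_j}(r).
$$

Because $\alpha\le\lambda$, the quantity $rp_k(r)/\lambda$ is a convex combination of $1-(1-r)^k$ and $1-(1-r)^{k+1}$. It is thus non-decreasing in $r$, and

$$
p_k(r)\le\frac{1+\varepsilon^2}{1-2\varepsilon}\,p_k(\lambda+\mu).
$$

Part a) follows from $(1-2\varepsilon)^2/(1+\varepsilon^2)\ge1-4\varepsilon$.

## Appendix B: Proof of Lemma 5

**Proof of a).** We construct $h$ with $0\le h\le\ell$ and

$$
(Ph-h)(x)\ge\lambda1\{x=0\}-3\varepsilon\lambda.\tag{13}
$$

If $\mu\le\varepsilon\lambda$, take $h(x)=\min\{x,1\}$. Otherwise take $h(0)=0$, with increments $\Delta_x=(1-(x-1)\varepsilon)^+$. For $1\le x<\ell$ we have $a(x)\ge(1-\varepsilon)b(x)$, so

$$
a(x)\Delta_{x+1}-b(x)\Delta_x\ge-2\varepsilon b(x).
$$

The drift equals $\lambda$ at $x=0$, equals $-\varepsilon b(\ell)$ at $x=\ell$, and vanishes for $x>\ell$. Since $b(\ell)\le\lambda/(1-\varepsilon)$, (13) follows.

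By (2), the empty initial state is the worst one, and from it the probability of being empty is non-increasing in time. Summing (13) over $k$ slots bounds this probability by $3\varepsilon+\ell/(\lambda k)\le4\varepsilon$.

**Proof of b).** Let $G(0)=0$, with increments

$$
\Gamma_x=(2/\varepsilon)^{\ell-x}\ \text{ for }1\le x\le\ell,\qquad \Gamma_x=(1+\varepsilon)^{x-\ell}\ \text{ for }x\ge\ell .
$$

Then $G(x)\ge x$, and $G(x)\le c_1\Gamma_x$ for all $x\ge1$ and a constant $c_1$ computable from $\varepsilon$.

For $1\le x<\ell$, the bounds $a(x)\le\lambda$ and $b(x)>\varepsilon\lambda$ give $(PG-G)(x)\le-\varepsilon\lambda\Gamma_x/2$. For $x\ge\ell$, the bound $a(x)\le(1-\varepsilon)b(x)$ gives $(PG-G)(x)\le-\varepsilon^2b(x)\Gamma_x\le-\varepsilon^3\lambda\Gamma_x$. With $c_2=c_1/\varepsilon^3$, we obtain

$$
PG(x)\le(1-\lambda/c_2)G(x)\ \text{ for }x\ge1,\qquad PG(0)=\lambda\Gamma_1.\tag{14}
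$$

Hence $P^kG\le G+c_2\Gamma_1$.

Couple chains started from $\rho$ and $\delta_0$ monotonically. They agree once the upper chain hits zero, and until then their difference is at most $G$ of the upper chain. So (14) gives $d(\rho P^k,\delta_0P^k)\le(1-\lambda/c_2)^k\rho G$.

An activation in a state $x\ge1$ never increases the length, and decreases it with probability at least $1-\lambda$. Since $1-\lambda\ge\mu>\varepsilon\lambda$, this probability is at least $\varepsilon/2$. Thus $AG\le(1-\varepsilon/(2c_1))G+\Gamma_1$. With $c=(c_2+1)\Gamma_1$, we get

$$
AP^kG\le(1-1/c)G+c ,
$$

and (7) follows. Summing this inequality over the activations of a plan gives $\mathrm E\sum_{j\le n}G(X_j)\le c^2\,\mathrm En$, which implies (8).

## Appendix C: Proof of Lemma 6

We repeatedly use that $R(f)/f$ is non-increasing.

*First inequality.* Activate the node periodically, after every $\lceil1/\lambda\rceil$ passive slots. The activation rate is at least $\lambda/3$. By (3) and (6), the success probability is at least $\varepsilon^2/4$. So any $\kappa\le1/3$ works.

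*Second inequality.* If $\lambda\ge\varepsilon^4$, then $f_+\ge1$ and the rate constraint is vacuous. Otherwise use the period $m=\lceil\varepsilon^3/\lambda\rceil\ge\ell$, whose rate is at most $f_+$. Here $(\lambda+\mu)(m-1)\le2\varepsilon$, so (3) gives a success probability of at least $(1-\varepsilon)\lambda(m-1)$. The throughput is thus at least $(1-2\varepsilon)\lambda$. On the other hand, $R\le\lambda$, because the arrival probability never exceeds $\lambda$.

*Third inequality.* For a rich node, Lemma 5-a) gives a periodic policy with rate at least $\varepsilon^2\lambda/3$ and success probability at least $1-4\varepsilon$. Since $R(f)\le f$, any $\kappa\le\varepsilon^2/3$ works.

For a lean node, choose an integer $c_3$ with $2c^2e^{-c_3/c}\le\varepsilon^3$, and let $k_0=\lceil c_3/\lambda\rceil$. Take any plan with $S$ expected successes and $N>0$ expected activations. A single node gives no information while passive, so the time of its next activation can be determined right after an observation. We can therefore emulate the plan with every passive stretch cut to at most $k_0$ slots, stopping after the last activation.

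In Lemma 1, an uncut stretch has $e_j=0$. After a cut stretch the real belief dominates $\delta_0P^{k_0}$, so (7) gives $e_j\le e^{-c_3/c}(G(X_{j-1})+c)$. By (8), the loss is at most $\varepsilon^3N$. The mean duration is at most $(k_0+1)N$.

For $\kappa\le1/(c_3+2)$, (P2) now gives $R(f_-)/f_-\ge S/N-\varepsilon^3$. Using the first inequality, we conclude that

$$
\frac{R(f)}f\le\frac{R(f_-)}{f_-}+\varepsilon^3\le(1+4\varepsilon)\frac{R(f_-)}{f_-}.
$$

## Appendix D: Proof of Lemma 7

The case $D=1$ is immediate. Let $D\ge2$ and $\Lambda=\lambda/\zeta$, so that $D\Lambda\le\zeta^2$. All off-diagonal entries of $\tilde P$ are at most $\Lambda$. Hence $\hat P$ is a transition matrix, and the frame node satisfies (1). Below, $\rho$ is supported on $\{0,\dots,L\}$, a set that $A$ preserves.

**Step 1: blocking.** We claim that

$$
d(\rho\tilde P^k,\rho P^k)=0,\qquad d(\rho P^k,\rho\tilde P^k)\le4\zeta(1+\lambda k).\tag{15}
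$$

The first relation holds because blocking only lowers the queue. For the second, let $X_t$ be the chain with matrix $P$ and initial distribution $\rho$. Fix $\varphi\in\mathcal L$, and let $\psi_t=\tilde P^{k-t}\varphi$, extended as a constant above $L$.

The function $P\psi_{t+1}-\psi_t$ vanishes on $\{0,\dots,L\}$ and is at most $b(L)$ above $L$. Also $\varphi(x)\le\psi_k(x)+(x-L)^+$. Therefore

$$
\rho P^k\varphi-\rho\tilde P^k\varphi\le\mathrm E(X_k-L)^++b(L)\sum_{t<k}\Pr[X_t>L].\tag{16}
$$

The chain is dominated by the stationary chain on $\{L,\dots,C\}$ in which downward moves from $L$ are suppressed. Consecutive stationary probabilities of that chain have ratio $a(x)/b(x+1)\le\zeta$. Hence $\mathrm E(X_k-L)^+\le\zeta/(1-\zeta)\le2\zeta$.

The drift of $(X_t-L)^+$ is at most $\lambda1\{X_t=L\}-(\Lambda-\lambda)1\{X_t>L\}$. The drift of $1\{X_t\ge L\}$ is at most $\lambda-b(L)1\{X_t=L\}$. Summing these two bounds over time gives

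$$
\sum_{t<k}\Pr[X_t>L]\le2\zeta\sum_{t<k}\Pr[X_t=L],\qquad b(L)\sum_{t<k}\Pr[X_t=L]\le1+\lambda k .
$$

Substitution in (16) proves (15).

**Step 2: change of time scale.** Let $F=\tilde P-I$. In the supremum norm, $\|F\varphi\|\le\Lambda$ for $\varphi\in\mathcal L$, and $\|F\psi\|\le4\Lambda\|\psi\|$ for every $\psi$. The identity

$$
\tilde P^D-\hat P=\sum_{j<D}(\tilde P^j-I)F
$$

then gives $\|(\tilde P^D-\hat P)\varphi\|\le2(D\Lambda)^2$. Both $\tilde P$ and $\hat P$ preserve $\mathcal L$. Telescoping yields, for $|k-mD|\le2D$,

$$
|\rho\tilde P^k\varphi-\rho\hat P^m\varphi|\le\Lambda|k-mD|+2m(D\Lambda)^2\le2\zeta(1+\lambda Dm).\tag{17}
$$

Part b) follows from (15) and (17).

**Step 3: proof of a).** Take an $H$-slot plan attaining $R_H(f)$, where $D$ divides $H$. Emulate it on the frame node, replacing each stretch of $k$ passive slots by $\lfloor k/D\rfloor$ passive steps. In Lemma 1, take $z=Y_{j-1}$. Then (15) and (17) give $e_j\le6\zeta(1+\lambda k)$, so the loss is at most $6\zeta(f+\lambda)H$.

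If the plan makes $n$ activations, add idle steps so that the emulation lasts exactly $H/D+n$ steps. Its mean duration lies between $H/D$ and $(1+Df)H/D$. By (P2) and $R_H\le\lambda$,

$$
\frac{\hat R(Df)}D\ge\frac{R_H(f)-6\zeta(f+\lambda)}{1+Df}\ge R_H(f)-6\zeta(f+\lambda)-Df\lambda .
$$

For $f\le\lambda/\varepsilon^4$, the subtracted terms total at most $13\zeta\lambda/\varepsilon^4$. Taking the supremum over $H$ proves a).

## Appendix E: Proof of Proposition 9

If $\mathcal F$ is empty, take $T_0=1$. Otherwise scale the weights so that the largest one in $\mathcal F$ is one. Activating that node in every second slot shows, by (3), that $V^*\ge\tau/2$.

We perform two reductions in turn, and neither increases the number of activations in any slot. By (P1), the plan being reduced may have an arbitrarily long horizon. Losses that are bounded independently of the horizon can therefore be ignored.

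**Rich nodes.** Let $k_1=\lceil1/(\varepsilon^2\tau)\rceil$. If there are more than $\ell K(k_1+1)$ rich nodes, keep that many of largest weight, and split them into $\ell$ equal groups. Under any given plan, some group earns at most a fraction $\varepsilon$ of the reward.

Privately simulate this group and the discarded nodes. Whenever the plan activates a discarded node, activate instead the next real node of the group, in cyclic order. After the first $k_1$ slots, each such activation follows at least $k_1$ passive slots. By Lemma 5-a), it succeeds with probability at least $1-4\varepsilon$, and its weight is at least that of the discarded node. A fraction at least $1-5\varepsilon$ of the reward is retained.

**Lean nodes.** Choose an integer $k_0$, then an integer $B$ and a mesh $\gamma>0$, such that

$$
2c^2\Big(e^{-\tau k_0/c}+\frac{2k_0}B\Big)+(2k_0+1)\gamma\le\frac{\varepsilon\tau}{2K}.\tag{18}
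$$

Put two lean nodes in the same class if their weights, and all their transition probabilities at levels up to $B$, fall in the same intervals of a grid of mesh $\gamma$. The number of classes is bounded. Keep $K(k_0+1)$ nodes from each class, or the whole class if it is smaller.

In a class that has been reduced, regard all original nodes as virtual, and emulate them on the kept nodes as follows.

- A virtual node that was activated in one of the last $k_0$ slots keeps its real partner.
- Any other virtual node, when activated, receives a kept node of the class that was unused in the last $k_0$ slots and is not otherwise assigned in the current slot.

Such a node exists, because at most $K(k_0+1)-1$ nodes are excluded.

For two nodes of one class, $G(x)\ge x$ implies

$$
d(\rho P,\rho P')\le2(\gamma+\rho G/B),
$$

and the same bound holds for the active matrices. Telescope along the virtual chain, using (2) and (7). Over at most $k_0$ steps from a common state $x$, the distance between the two nodes is then at most $2k_0(\gamma+(G(x)+c)/B)$. This bounds $e_j$ when the partner is kept.

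When a new partner is assigned after slot $k_0$, both nodes have been passive for at least $k_0$ slots. By (7), $d(\rho_j,\delta_0P^{k_0})\le e^{-\tau k_0/c}(G(X_{j-1})+c)$, while the real belief dominates $\delta_0P'^{\,k_0}$. The telescoping bound with $x=0$ compares these two distributions. In both cases,

$$
e_j\le\big(G(X_{j-1})+c\big)\Big(e^{-\tau k_0/c}+\frac{2k_0}B\Big)+2k_0\gamma .
$$

Assignments in the first $k_0$ slots contribute at most $Kk_0^2$ in total. The difference in weights costs at most $\gamma$ per activation. By Lemma 1, (8) and (18), the loss per slot is at most $\varepsilon\tau/2\le\varepsilon V^*$.

Let $\mathcal F'$ consist of the kept nodes. For fixed $\varepsilon$, its size is bounded whenever $1/\tau$ and $K$ are bounded. Lemma 3, with $\eta=\varepsilon\tau/2$, supplies $T_0$ at a further loss of at most $\varepsilon V^*$.

## Appendix F: Proof of Proposition 14

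Consider integers $n_1,\dots,n_M\ge2$, written in unary, with $\sum_i1/n_i=1$. It is NP-complete to decide whether one task can be assigned to each integer time so that every $n_i$ consecutive times contain task $i$ [16]. At density one, this is equivalent to the existence of pairwise disjoint residue classes, one modulo each $n_i$ (see [14]). Let $n=\max_in_i$.

Take $K=1$. Give node $U_i$ capacity one, no expirations, and arrival probability $1/n_i$ under both actions. Since $V^*$ does not depend on the initial beliefs, treat every node as activated in slot $0$. An activation $t$ slots after the previous one succeeds with probability $h_i(t)=1-(1-1/n_i)^t$, regardless of past observations. Put

$$
s_i=\frac{h_i(n_i+1)-h_i(n_i-1)}2,\qquad w_i=\frac1{h_i(n_i)-n_is_i},\qquad V_0=1+\sum_iw_is_i .
$$

These are rationals of polynomial length. Since $h_i(n_i)\ge1-1/e$ and $n_is_i\le1/2$, we have $1\le w_i\le8$ and $V_0\le5$.

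The function $h_i$ is concave, and its second difference at $n_i$ is at most $-1/(3n_i^2)$. Hence, for all integers $t\ge1$,

$$
w_ih_i(t)\le1+w_is_it-\frac{|t-n_i|}{6n^2},\tag{19}
$$

with equality at $t=n_i$. If disjoint residue classes exist, the corresponding periodic schedule has throughput $V_0$.

Suppose that they do not exist, and consider any realized schedule of $H$ slots. Add a fictitious activation of every node in slot $H+1$. Call the interval $(t_1,t_2]$ between consecutive activations of $U_i$ *irregular* if $t_2-t_1\ne n_i$.

Every block of $n^2$ consecutive slots meets an irregular interval. Otherwise, each node would occupy exactly one residue class within the block. Two intersecting classes meet in every such block, so these classes would be pairwise disjoint, a contradiction.

Partition time into blocks of $n^2$ slots. An irregular interval of $U_i$ with length $t$ meets at most $2+t/n^2\le4|t-n_i|$ of them. So the deviations $|t-n_i|$ sum to at least $\lfloor H/n^2\rfloor/4$. Summing (19) over the at most $H+M$ activations, taking expectations, and letting $H\to\infty$ gives

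$$
V^*\le V_0-\frac1{24n^4}.
$$

A relative error of $1/(300n^4)$ therefore distinguishes the two cases, which proves both assertions.
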